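# How Many Slices Determine a Cell? Spherical Harmonic Shape Clustering from Image Stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a spherical harmonic model is fitted to an image stack, the design points lie on parallel sections of the surface being estimated. The consistency theory of the clustering criterion CLUSBIC assumes that this design has full rank. We determine how many sections are needed for a star-shaped surface whose radial function has degree exactly $L$ and is fitted at that degree. The least number that works for almost all heights is a divisor $k$ of $L+1$, and every divisor occurs. Any $k+(L+1)/k-1$ sections suffice, and this bound is sharp. For $L=12$, a surface of revolution about the optical axis needs thirteen sections and every other shape needs one.

Full rank does not give good resolution. We consider two generic perturbations of size $\varepsilon$ of the unit sphere, cut at the same $S$ generic heights and observed at $N$ points with Gaussian errors of known variance. CLUSBIC separates them at a sharp threshold $N/\log N\asymp\varepsilon^{-2n}$, where $n=\max\{1,\lfloor (L+1)/S\rfloor\}$. A direct comparison of their sections needs only $N\varepsilon^2\to\infty$.

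## Introduction

Mirshahi, Partovi-Nia and Asgharian [1] represent shapes by linear models in spherical harmonics and cluster them with a BIC-type criterion, CLUSBIC. Their consistency theorem assumes that each shape has a positive definite limiting information matrix. Their data are confocal stacks, in which a cell is observed only on finitely many parallel planes. It is therefore natural to ask how many planes the assumption requires.

The design here is selected by the cell itself. A round cell is seen along circles of latitude, and $L+1$ such circles are necessary and sufficient at degree $L$. This familiar count underlies interpolation and sampling schemes on the sphere [2, 3]. Other cells are seen along curves that depend on their unknown coefficients. Geometric tomography studies the recovery of star bodies from sections, typically from the volumes of a continuum of them [4, 5]. Bodies with polynomial radial functions have been studied as approximants [6]. We know of no earlier treatment of their recovery from finitely many parallel sections.

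For the radial model we show that the answer is governed by the factorizations of $L+1$. The main tool is a version for the real sphere of the theorems of Bertini and Stein on reducible level sets of a polynomial [7, 8, 9]. We follow Stein's method of counting units. Working over the reals halves the number of places at infinity and gives a sharp bound. We then find the exact order of the information near the sphere, using analytic perturbation as in work on flat kernel matrices [10]. A terraced surface of revolution fits the sections of all nearly round cells at once, and this limits what CLUSBIC can resolve.

Section 1 describes the model and Section 2 states the results. Section 3 specializes them to the degree used in [1], and Section 4 concludes. The theorems are proved in Appendices A and B, and the lemmas in Appendix C.

## 1 Shape Modelling

Write $u=(x,y,z)$ for a point of the unit sphere $\mathbb S$, with $z$ along the optical axis. Fix $L\ge1$. The spherical harmonics of degree at most $L$ span the space $\mathcal P_L$ of polynomials of degree at most $L$ on $\mathbb S$. Its dimension is $K=(L+1)^2$. We say that $p\in\mathcal P_L$ *has a sectoral term* if its coefficients on $Y_L^{L}$ and $Y_L^{-L}$ are not both zero.

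A *shape* is a positive function $r\in\mathcal P_L$, and its surface is $\{r(u)u:u\in\mathbb S\}$. This is model (2) of [1]. The height of the surface in direction $u$ is $F(u)=z\,r(u)$. The section at height $h$ is therefore seen in the directions
$$\Gamma_h=\{u\in\mathbb S:\ z\,r(u)=h\},$$
which we call a *slice*. Heights are always taken distinct and in the open interval $(\min F,\max F)$.

Heights $h_1,\dots,h_S$ *determine* $r$ if no non-zero member of $\mathcal P_L$ vanishes on $\Gamma=\bigcup_s\Gamma_{h_s}$. Equivalently, $r$ is the only shape whose surface contains these sections. It is also equivalent that the Gram matrix of the harmonics be positive definite under any probability measure with support $\Gamma$, which is the assumption of [1]. The *slice number* of $r$ is the least $S$ such that almost every $S$-tuple of heights determines $r$.

Every shape can be written as
$$r=g\,Q(zg),\qquad \deg g=d-1,\quad \deg Q=k-1, \tag{1}$$
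where $g$ is a polynomial on $\mathbb S$ and $Q$ is a real polynomial in one variable. For instance, one may take $g=r$ and $Q=1$. We always choose a representation with the largest $k$. Comparing degrees gives
$$kd=\deg r+1 .$$
Geometrically, (1) builds the surface by dilating each section of the surface of $g$. The case $d=1$ is that of a surface of revolution about the optical axis.

## 2 Shape Clustering

We first decide when the design has full rank, then measure how nearly singular it is, and finally draw the consequences for CLUSBIC.

### 2.1 The Number of Slices

**Theorem 1.** *Let $r\in\mathcal P_L$ be a shape, with $k$ and $d$ as in (1).*

*(a) There is a set $E$ of at most $d-1$ heights with the following property. Any $S$ heights, $e$ of which lie in $E$, determine $r$ if $(S-e)d+e>L$.*

*(b) If $Sd\le L$, no $S$ heights sufficiently close to zero determine $r$. If the cell is also convex, no $S$ heights at all determine $r$.*

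*In particular, the slice number is $\lfloor L/d\rfloor+1$, and any $L+1$ heights determine any shape.*

*Proof.* See Appendix A. □

**Theorem 2.** *Consider shapes of degree exactly $L$, so that $kd=L+1$.*

*(a) The slice number is $k$, and any $k+d-1$ heights determine the shape.*

*(b) Every factorization $L+1=kd$ arises from a convex shape that some $k+d-2$ heights fail to determine.*

*(c) A shape with a sectoral term has $k=1$. It is determined by a single slice at any height, with at most $L$ exceptions.*

*(d) For a given shape, let the optical axis range over all lines through the origin. The number of axes for which the slice number exceeds one is at most the number of distinct primes dividing $L+1$.*

*Proof.* See Appendix A. □

### 2.2 Nearly Round Cells

Fix non-zero heights $h_1,\dots,h_S\in(-1,1)$. On the slice $\Gamma_{h_s}$, every shape satisfies $r=h_s/z$. Define the *terrace order* $n$ as the largest integer for which some real polynomial $a$ of degree at most $L$ satisfies
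$$a(z)=h_s/z+O\big((z-h_s)^n\big),\qquad s=1,\dots,S. \tag{2}$$
For $n\ge2$, the surface with radial function $a(z)$ is tangent to each imaging plane along a circle.

**Lemma 1.** *We have*
$$\max\{1,\lfloor (L+1)/S\rfloor\}\le n\le\lfloor L/S\rfloor+1,$$
*with equality on the left for almost all heights. If $2S>L+2$, then $n=1$ for all heights.*

Consider two cells $r_i=1+\varepsilon f_i$, where $f_1,f_2\in\mathcal P_L$ are fixed and $\varepsilon\downarrow0$. For small $\varepsilon$, each slice of cell $i$ is a curve $u_{is}(\phi,\varepsilon)$ parametrized by the longitude $\phi$. Put
$$\|p\|_i^2=\frac1{2\pi S}\sum_{s=1}^S\int_0^{2\pi}p\big(u_{is}(\phi,\varepsilon)\big)^2\,d\phi ,$$
and let $\mathbf H_i(\varepsilon)$ be the matrix of this quadratic form in the harmonic basis. The cost of fitting one surface to both cells is
$$\mu^2(\varepsilon)=\min_{b\in\mathcal P_L}\big\{\|b-r_1\|_1^2+\|b-r_2\|_2^2\big\}.$$

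**Theorem 3.** *Suppose that $f_1$ has a sectoral term.*

*(a) If $S\le L$, the smallest eigenvalue of $\mathbf H_1(\varepsilon)$ is of exact order $\varepsilon^{2n}$.*

*(b) Let $S$ be arbitrary, and suppose that $f_1-f_2$ does not vanish identically on the union of the circles $z=h_s$. Then $\mu^2(\varepsilon)=\kappa\,\varepsilon^{2n}\{1+O(\varepsilon)\}$ for some $\kappa>0$.*

*Proof.* See Appendix B. □

In part (b), the sections of the two cells differ at order $\varepsilon$. The pooled regression sees a difference only at order $\varepsilon^n$.

### 2.3 Consistency and Resolution of CLUSBIC

Suppose each of $D$ cells is observed in $N$ directions on its slices. The radii carry independent $\mathcal N(0,\sigma^2)$ errors, with $\sigma$ known. For a partition $\mathcal C$ of the cells, fit one member of $\mathcal P_L$ to each block by least squares and put
$$\mathrm{CLUSBIC}(\mathcal C)=\mathrm{RSS}(\mathcal C)/\sigma^2+K|\mathcal C|\log(DN).$$

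**Theorem 4.** *Let $N\to\infty$.*

*(a) Fix $D$, the shapes and the heights. Suppose that each cell's directions have a limiting distribution whose support is the union of its slices. If each cell's heights determine its shape, then the minimizer of CLUSBIC and the best cut of its dendrogram both equal the true partition with probability tending to one.*

*(b) Take the two cells of Theorem 3(b), each observed at $N/S$ equally spaced longitudes on every slice. Let $\varepsilon\to0$ with $N\varepsilon^{2n}/\log N\to\lambda\in[0,\infty]$. The probability that CLUSBIC separates the cells tends to one if $\lambda>K\sigma^2/\kappa$, and to zero if $\lambda<K\sigma^2/\kappa$.*

*Proof.* See Appendix B. □

The loss in (b) can be avoided. Subtract the observed radii of the two cells at matching heights and longitudes. The differences have mean zero for identical shapes. For the two cells in (b), their mean is $\varepsilon(f_1-f_2)+O(\varepsilon^2)$, with $f_1-f_2$ evaluated on the circles $z=h_s$. Project them, slice by slice, onto trigonometric polynomials of degree at most $L$. This gives a chi-squared statistic with $S(2L+1)$ degrees of freedom and non-centrality of order $N\varepsilon^2$. Its power tends to one as soon as $N\varepsilon^2\to\infty$.

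## 3 Application

The HeLa analysis in [1] uses $L=12$, for which $L+1$ is prime. By Theorem 2, a shape of degree twelve is of one of two kinds:

- It is a surface of revolution about the optical axis, and its slice number is thirteen.
- It is determined by any single slice, apart from at most twelve exceptional heights.

For shapes of degree eleven fitted with $L=11$, the possible slice numbers are instead $1,2,3,4,6$ and $12$.

For the nearly round cells of Theorem 4(b), with $L=12$ and almost any heights, the thresholds are as follows.

| Slices $S$ | 1 | 2 | 3 | 4 | 5 or 6 | 7 or more |
|---|---|---|---|---|---|---|
| Order of $N/\log N$ | $\varepsilon^{-26}$ | $\varepsilon^{-12}$ | $\varepsilon^{-8}$ | $\varepsilon^{-6}$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ |

With eight or more slices, the order is $\varepsilon^{-2}$ for all non-zero heights. These are statements about the model, and we have not re-analysed the images.

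## 4 Conclusion

In the radial model, the rank assumption of [1] holds with $L+1$ slices for every shape, and with one slice for almost every shape. Resolution is a stricter requirement. For generic nearly round cells and generic heights, CLUSBIC detects differences of order $\varepsilon$ with $N/\log N\asymp\varepsilon^{-2}$ exactly when $S>(L+1)/2$.

Our results assume that the radial function has finite degree and is fitted by ordinary least squares. They do not cover the three-coordinate model or the regularized fits also discussed in [1].

## A Proofs of Theorems 1 and 2

Let $A=\mathbb R[x,y,z]/(x^2+y^2+z^2-1)$ be the ring of polynomials on $\mathbb S$. The leading form of an element of $A$ is taken modulo $x^2+y^2+z^2$. It is thus a form on the smooth complex conic $\mathcal Q=\{x^2+y^2+z^2=0\}$.

**Lemma 2.** *Leading forms multiply and degrees add in $A$ and in $A\otimes\mathbb C$. The ring $A$ has unique factorization. If an irreducible $\pi\in A$ and an element $p\in A$ have infinitely many common zeros on $\mathbb S$, then $\pi$ divides $p$.*

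**Lemma 3.** *For every non-constant $F\in A$ there is $q\in A$, with $F\in\mathbb R[q]$, such that:*

*(i) if $f\in A$ and $F\in\mathbb R[f]$, then $f\in\mathbb R[q]$;*

*(ii) $q-c$ is irreducible for all but at most $\deg q-1$ real numbers $c$.*

*Proof of Theorem 1.* Apply Lemma 3 to $F=zr$ and write $F=P(q)$. On the equator $P(q)=0$, so $q$ is constant there, and we may take that constant to be zero. Lemma 2 gives $q=zg$. Also $P(0)=0$, so $P(t)=tQ(t)$ and $r=gQ(zg)$.

Any other representation $r=g_1Q_1(zg_1)$ has $zg_1\in\mathbb R[q]$ by Lemma 3(i). Ours therefore has the largest $k$, and $\deg q=d$.

(a) Let $E$ consist of the values $P(c)$ for which $q-c$ is reducible. By Lemma 3(ii), $|E|\le d-1$.

Given a height $h$, the polynomial $P$ takes values on both sides of $h$ on the interval $q(\mathbb S)$. Hence $P(c)=h$ at an interior point $c$ of that interval. The function $q-c$ changes sign on $\mathbb S$, so it has infinitely many zeros. One of its irreducible factors, $\pi_h$, therefore has infinitely many zeros, all in $\Gamma_h$. If $h\notin E$, then $\pi_h$ is $q-c$ and has degree $d$. In any case $\deg\pi_h\ge1$.

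Different heights give non-associate factors, since their slices are disjoint. By Lemma 2, a polynomial vanishing on $\Gamma$ is divisible by $\prod_s\pi_{h_s}$. This product has degree at least $(S-e)d+e$, which proves (a).

(b) Since $r>0$, the polynomial $Q$ has no zero on the compact interval $q(\mathbb S)$. For small $|h|$, the equation $tQ(t)=h$ thus has only one solution in that interval, and $q$ is constant on $\Gamma_h$.

If the cell is convex, every $\Gamma_h$ is connected. As $q$ takes finitely many values on it, $q$ is again constant there.

In either case, let $c_s$ be the value of $q$ on $\Gamma_{h_s}$. Then $\prod_s(q-c_s)$ is a non-zero polynomial of degree $Sd\le L$ that vanishes on $\Gamma$. The last sentence of the theorem follows from (a) and (b). □

*Proof of Theorem 2.* (a) The slice number is $\lfloor(kd-1)/d\rfloor+1=k$. If $S=k+d-1$ and $e\le d-1$, then
$$(S-e)d+e\ge kd+d-1>L .$$

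(b) For $d=1$, take $r=1+\varepsilon z^L$ with small $\varepsilon>0$ and apply Theorem 1(b). For $d\ge2$, choose distinct $c_0=0,c_1,\dots,c_{d-2}$ in $(-1,1)$ and put
$$g=1+\varepsilon x\prod_{j=1}^{d-2}(z-c_j),\qquad q=zg,\qquad r=g\,(1+\varepsilon q^{k-1}).$$
For small $\varepsilon>0$, this is a convex shape of degree $L$, with $F=P(q)$ and $P(t)=t+\varepsilon t^k$.

The leading form $\varepsilon xz^{d-1}$ of $q$ has a simple zero on $\mathcal Q$. So $q$ is not a polynomial of degree two or more in another element of $A$. By Lemma 3(i), this representation has the largest $k$.

The slice at height $P(c_j)$ is a simple closed curve containing the circle $z=c_j$, so it equals that circle. Add any $k-1$ further heights, on whose slices $q$ takes constant values $c'_s$. The polynomial
$$\prod_{j=0}^{d-2}(z-c_j)\prod_{s=1}^{k-1}(q-c'_s)$$
has degree $L$ and vanishes on all $k+d-2$ slices.

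(c) On the equator, $r=Q(0)g$ is a trigonometric polynomial of degree at most $d-1$. A sectoral term contributes the frequency $L$, which forces $d=L+1$. Now apply Theorem 1(a).

(d) For a unit vector $\nu$, the form $\nu\cdot u$ has two simple, conjugate zeros on $\mathcal Q$. Different axes have no zero in common, because $\mathcal Q$ has no real point.

If the axis $\nu$ has slice number $k$, then by (1) the leading form of $r$ is a constant times $(\nu\cdot u)^{k-1}$ times a $k$th power. Its multiplicity is therefore $-1$ modulo $k$ at the zeros of $\nu\cdot u$, and $0$ modulo $k$ elsewhere.

Suppose a second axis has slice number $k'$. At a zero of $\nu\cdot u$, the multiplicity is both $-1$ modulo $k$ and $0$ modulo $k'$. Hence $k$ and $k'$ are coprime. The slice numbers of different axes are thus pairwise coprime divisors of $L+1$, which proves (d). □

## B Proofs of Theorems 3 and 4

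Let $|p|$ be the Euclidean norm of the coefficients of $p$. Put $v=e^{\mathrm i\phi}$ and $\rho(z)=\sqrt{1-z^2}$. Every $p\in\mathcal P_L$ has an expansion
$$p=\sum_{m=-L}^{L}v^m\rho(z)^{|m|}\alpha_m(z),\qquad \alpha_{-m}=\overline{\alpha_m},\quad\deg\alpha_m\le L-|m|. \tag{3}$$
The constant $\alpha_L$ is non-zero exactly when $p$ has a sectoral term. By the implicit function theorem, the curves $u_{is}(\phi,\varepsilon)$ are analytic in $(\phi,\varepsilon)$. At $\varepsilon=0$ they are the circles $z=h_s$.

*Proof of Theorem 3.*

**Step 1. Upper bounds.** On the $s$th slice of either cell, $r_i=h_s/z$ and $z-h_s=O(\varepsilon)$. The polynomial $a$ of (2) therefore satisfies $\|a-r_i\|_i=O(\varepsilon^n)$. Hence $\mu=O(\varepsilon^n)$.

If $n\ge2$, then $a$ is not constant, so $|a-r_1|$ stays away from zero. The smallest eigenvalue is then $O(\varepsilon^{2n})$. If $n=1$ and $S\le L$, the polynomial $\prod_s(z-h_s)$ gives the same bound.

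**Step 2. Isolating the highest frequencies.** Let $\mathcal R$ be the ring of formal series $\Phi=\sum_{j\ge0}\varepsilon^j\Phi_j(v)$, where $\Phi_j$ is a Laurent polynomial with no power of $v$ above $jL$. Define
$$\Phi^*(t)=\sum_{j\ge0}t^j\times\big(\text{coefficient of }v^{jL}\text{ in }\Phi_j\big).$$
The map $\Phi\mapsto\Phi^*$ is a ring homomorphism. It commutes with substituting a series with $\Phi_0=0$ into a power series.

Fix $s$, and let $\zeta$ be the $z$-coordinate of $u_{1s}$, expanded in $\varepsilon$. It solves
$$\zeta=h_s/\{1+\varepsilon f_1(\zeta,v)\}.$$
By (3), iterating this equation from $\zeta=h_s$ stays in $\mathcal R$, and each iteration fixes one more coefficient. Thus $\zeta\in\mathcal R$.

Let $\gamma\ne0$ be the coefficient $\alpha_L$ of $f_1$. Then $Z=\zeta^*$ satisfies
$$\gamma\,t\,\rho(Z)^L=h_s/Z-1. \tag{4}$$
In particular $Z(0)=h_s$ and $Z'(0)=-\gamma h_s\rho(h_s)^L\neq0$. Orders of vanishing in $t$ therefore equal orders of vanishing in $Z-h_s$.

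**Step 3. The lower bound for one cell.** We show that, for every $S$, there is $c>0$ such that
$$\|p\|_1\ge c\,\varepsilon^n|p|\qquad\text{for all }p\in\mathcal P_L\text{ and small }\varepsilon>0. \tag{5}$$
By Rellich's theorem, a real symmetric matrix depending analytically on one real parameter has analytic eigenvalues and orthonormal eigenvectors [11, Ch. II, §6]. Take a unit eigenvector $p_\varepsilon=p_0+\varepsilon p_1+\cdots$ of $\mathbf H_1(\varepsilon)$.

Its eigenvalue $\|p_\varepsilon\|_1^2$ is a sum of integrals of squares of analytic functions. If that eigenvalue vanishes to order greater than $2n$, then
$$p_\varepsilon\big(u_{1s}(\phi,\varepsilon)\big)=O(\varepsilon^{n+1})\qquad\text{for all }s\text{ and }\phi. \tag{6}$$
It suffices to rule out (6).

Let $m\ge0$ be the highest frequency of $p_0$ in (3), with coefficient $\alpha\ne0$. Let $\beta$ be the coefficient $\alpha_L$ of $p_1$. The series $v^{-m}p_\varepsilon(u_{1s})$ lies in $\mathcal R$.

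A term of frequency $m'$ in $\varepsilon^jp_j$, with $j\ge1$, survives the map $*$ only if $m'-m=jL$. This forces $j=1$, $m'=L$ and $m=0$. Hence (6) gives
$$\rho(Z)^m\alpha(Z)+\mathbf 1_{\{m=0\}}\,\beta\,t\,\rho(Z)^L=O(t^{n+1}).$$

If $m\ge1$ or $\beta=0$, then $\alpha$ vanishes to order $n+1$ at every $h_s$. This is impossible, because $S(n+1)>L$ by Lemma 1.

Otherwise (4) gives
$$\alpha(z)+(\beta/\gamma)(h_s/z-1)=O\big((z-h_s)^{n+1}\big)\qquad\text{for every }s.$$
The real part of $1-(\gamma/\beta)\alpha$ then satisfies (2) with $n+1$ in place of $n$. This contradicts the definition of $n$. So (5) holds, and part (a) follows.

**Step 4. The lower bound for two cells.** By (5), the minimizer
$$b_\varepsilon=(\mathbf H_1+\mathbf H_2)^{-1}(\mathbf H_1r_1+\mathbf H_2r_2)$$
exists for small $\varepsilon>0$ and is meromorphic at zero. Thus $\mu^2$ is meromorphic. Being a sum of integrals of squares, it vanishes identically or to even order. In view of Step 1, it remains to exclude $\mu=O(\varepsilon^{n+1})$.

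In that case, (5) gives $|b_\varepsilon-r_1|=O(\varepsilon)$. So $(b_\varepsilon-r_1)/\varepsilon$ has a limit $p$, and $(b_\varepsilon-r_2)/\varepsilon$ tends to $p+f_1-f_2$. The norms of these two quotients on the respective slices are $O(\varepsilon^n)$, which tends to zero. Both limits therefore vanish on every circle $z=h_s$. So does $f_1-f_2$, contrary to the hypothesis. □

*Proof of Theorem 4.* (a) Each limiting information matrix is positive definite. For a partition $\mathcal C$, subtract from $\mathrm{RSS}(\mathcal C)$ the residual sum of squares of the partition into singletons, and divide by $\sigma^2$. The result is a chi-squared variable with at most $KD$ degrees of freedom.

Its non-centrality is zero if $\mathcal C$ refines the true partition, and is at least a positive constant times $N$ otherwise. A proper refinement therefore loses to the truth through the penalty, and any other incorrect partition loses through the fit. There are finitely many partitions, so the minimizer is correct with probability tending to one.

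For the same reason, the dendrogram makes all merges within true clusters before any other merge. It passes through the true partition, which is then its best cut.

(b) We first compare sampled norms with integrals. For either cell, the iteration in Step 2 shows that the coefficient of $\varepsilon^j$ in $p(u_{is})$ is a real trigonometric polynomial of degree at most $(j+1)L$. Hence $p(u_{is})$ is within $C\varepsilon^{n+1}|p|$ of a trigonometric polynomial of degree at most $(n+1)L$.

Equally spaced sampling integrates the square of that polynomial exactly once $N/S>2(n+1)L$. The sampled version of $\|p\|_i$ thus differs from $\|p\|_i$ by $O(\varepsilon^{n+1}|p|)$, uniformly in $N$.

Put $M(b)=\{\|b-r_1\|_1^2+\|b-r_2\|_2^2\}^{1/2}$. By (5),
$$|b-r_i|\le C\varepsilon^{-n}M(b)+C\varepsilon\qquad(i=1,2).$$
Theorem 3(b) gives $M(b)\ge c\varepsilon^n$. The sampled version of $M(b)$ is therefore $M(b)\{1+O(\varepsilon)\}$, uniformly in $b$. Its minimum is $\mu\{1+O(\varepsilon)\}$.

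Let $T$ be the increase in $\mathrm{RSS}/\sigma^2$ caused by merging the cells. It is the squared length of a projection of rank at most $K$ of the standardized observations. Consequently
$$\sqrt T=\sigma^{-1}\sqrt{N\kappa}\,\varepsilon^n\{1+O(\varepsilon)\}+O_p(1).$$
CLUSBIC separates the cells when $T>K\log(2N)$ and merges them when $T<K\log(2N)$. The assertion follows. □

## C Supplementary Material

*Proof of Lemma 1.* The choice $a=1$ gives $n\ge1$, and Hermite interpolation gives $n\ge\lfloor(L+1)/S\rfloor$.

If $a$ satisfies (2), put $P=za(z)$. Then $P(0)=0$ and $P(h_s)=h_s\neq0$, so $P$ is not constant. Its derivative has degree at most $L$ and vanishes to order at least $n-1$ at each $h_s$. Thus $S(n-1)\le L$.

If $n\ge2$, then $P(z)-z$ vanishes with slope $-1$ at every $h_s$. It has a further zero between consecutive heights, so $2S-1\le L+1$. This proves the last assertion of the lemma.

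For the generic value, let $m=\max\{1,\lfloor(L+1)/S\rfloor\}+1$. Then $m\ge2$ and $Sm-1>L$. Put $\Pi=\prod_s(z-h_s)$. The Hermite interpolant satisfying (2) to order $m$ has coefficient of $z^{Sm-1}$ equal to
$$\sum_s\operatorname*{Res}_{z=h_s}\frac{h_s}{z\,\Pi(z)^m}.$$
This is a rational function of the heights. As $h_1\to0$, the first term has exact order $h_1^{1-m}$ and the others stay bounded. The coefficient is therefore non-zero for almost all heights, and then $n<m$. □

*Proof of Lemma 2.* The form $x^2+y^2+z^2$ is irreducible over $\mathbb C$, which gives the first assertion.

The element $1-z$ is prime, since $A/(1-z)=\mathbb R[x,y]/(x^2+y^2)$ is a domain. Stereographic coordinates give
$$A[(1-z)^{-1}]=\mathbb R[\xi,\eta,(1+\xi^2+\eta^2)^{-1}],$$
which has unique factorization. By Nagata's criterion, so does $A$.

Finally, if $\pi\nmid p$, then $A/(\pi,p)$ has dimension at most zero. It has only finitely many maximal ideals, so $\pi$ and $p$ have finitely many common zeros. □

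*Proof of Lemma 3.* (i) Let $\mathbb K=\mathbb R(\xi,\eta)$ be the fraction field of $A$, and let $\mathbb K_0$ be the algebraic closure of $\mathbb R(F)$ in $\mathbb K$. The generalized Lüroth theorem [7] states that a subfield of $\mathbb R(\xi,\eta)$ of transcendence degree one over $\mathbb R$ has the form $\mathbb R(\tau)$. Thus $\mathbb K_0=\mathbb R(\tau)$.

Let $A_0$ be the integral closure of $\mathbb R[F]$ in $\mathbb K_0$. It consists of the rational functions of $\tau$ whose poles are among those of $F$. Since $A$ is integrally closed, $A_0\subset A$.

If $F$ had two distinct poles on the complex projective $\tau$-line, then $A_0\otimes\mathbb C$ would contain a non-constant unit. This is impossible, because degrees add in $A\otimes\mathbb C$. So $F$ has a single pole, necessarily real. Moving it to infinity gives $A_0=\mathbb R[q]$ and $\mathbb K_0=\mathbb R(q)$. Any $f$ with $F\in\mathbb R[f]$ is integral over $\mathbb R[F]$, and so lies in $\mathbb R[q]$.

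(ii) Put $d=\deg q$. Regard $\mathbb K$ as a function field in one variable with full constant field $\mathbb K_0$. We use three standard facts [12, Ch. 1]:

- A non-constant function $f$ has a pole divisor of degree $[\mathbb K:\mathbb K_0(f)]$.
- Principal divisors have degree zero.
- A non-zero function whose divisor is zero belongs to $\mathbb K_0$.

Let $\Sigma$ be the finite, non-empty set of places at which $x$, $y$ or $z$ has a pole. At such a place, divide $x^2+y^2+z^2=1$ by the square of a coordinate with the highest pole. This shows that $-1$ is a sum of two squares in the residue field. It is not one in $\mathbb R(q)$, so every place in $\Sigma$ has degree at least two.

At each place of $\Sigma$, the real linear forms without a pole form a proper subspace. After a rotation, we may therefore assume that $z$ has a pole at every place of $\Sigma$. With $w=x+\mathrm iy$, we have $x-\mathrm iy=(1-z^2)/w$. Hence $q$ is a Laurent polynomial in $w$ over $\mathbb C[z]$, with exponents between $-d$ and $d$. It does involve $w$, since $z\notin\mathbb K_0$. Consequently
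$$2|\Sigma|\le[\mathbb K:\mathbb R(q,z)]=[\mathbb C(z,w):\mathbb C(z,q)]\le2d .$$

Suppose now that $q-c_j$ is reducible for $d$ distinct real numbers $c_1,\dots,c_d$. No $q-c_j$ is a constant times a proper power of an element $f$. Indeed, (i) would put $f$ in $\mathbb R[q]$, although $0<\deg f<d$. So $q-c_j$ has two non-associate prime factors $\pi_j$ and $\pi_j'$.

Both $\pi_j$ and $1/\pi_j$ lie in $\mathbb K_0[x,y,z]$, so the divisor of $\pi_j$ is supported on $\Sigma$. The divisors of degree zero supported on $\Sigma$ form a group of rank at most $d-1$. There are thus integers $m_j$, not all zero, with
$$\prod_{j=1}^d\pi_j^{m_j}\in\mathbb R(q).$$

Write this product as a constant times integer powers of distinct monic irreducible real polynomials in $q$. These polynomials in $q$ are pairwise coprime in $A$. The prime $\pi_j'$ does not occur in the product, so $q-c_j$ has exponent zero. Then $\pi_j$ does not occur either, and $m_j=0$ for every $j$. This contradiction proves (ii). □
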